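\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}
\def\ind{\mathbf{1}}
\newcommand{\Fraw}{\mathcal F_{\rm raw}}
\newcommand{\Fcen}{\mathcal F_{\rm cen}}
\newcommand{\Fall}{\mathcal F_{\rm all}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Minimax Regret for Heavy-tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the leading constant of the minimax expected regret for stochastic $K$-armed bandits with a bounded moment of order $1+\epsilon$. For every $K$ and every $\epsilon\in(0,1]$, the normalized minimax regret converges to the value of a continuous-time Poisson bandit. The limit is the same for raw and central moments, and a translation invariant policy attains it. When $\epsilon$ is polynomially small in $K$, we solve the Poisson bandit in closed form. For two arms the value is then $\max_{\lambda>0}\lambda^{-1/(1+\epsilon)}(1-e^{-\lambda})$. The closed form is always a lower bound, and it is strictly too small when $K$ is exponentially large in $1/\epsilon$.
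\end{abstract}

\section{Introduction}

An agent that learns by acting must give up some reward to find out which action is best. The Multi-Armed Bandit (MAB) problem of Robbins~\cite{robbins} isolates this cost. The agent pulls one of $K$ arms in each of $T$ rounds, and its regret is the expected reward lost relative to the best arm. Lai and Robbins~\cite{lai} found the exact asymptotic cost on a fixed instance. The \emph{minimax regret} is the corresponding cost in the worst case over a class of instances.

For bounded rewards, the minimax regret has order $\sqrt{KT}$, and the MOSS policy of Audibert and Bubeck~\cite{moss} attains this order. The search for the leading constant goes back to Vogel~\cite{vogel}. It leads to diffusion limits~\cite{kolnogorov,kuang,adusumilli}, and even for two Gaussian arms the constant has been evaluated only numerically~\cite{kolnogorov}.

Bubeck et al.~\cite{bubeck} considered rewards that satisfy only $\expt|X|^{1+\epsilon}\le u^{1+\epsilon}$, and proved a lower bound of order $uK^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$. Wei and Srivastava~\cite{wei} matched this order with Robust MOSS; see also~\cite{lee}. Their policy saturates rewards around zero, and they left translation invariance as an open problem. Later work gives the exact distribution-dependent constant~\cite{agrawal}, the cost of not knowing $u$ and $\epsilon$~\cite{genalti,do}, and sharp high-confidence constants for mean estimation~\cite{parys}. To our knowledge, the minimax expected regret has remained known only up to a constant factor, and its normalized value was not known to converge.

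In this paper, we prove three results.
\begin{itemize}
\item For all $K\ge2$ and $\epsilon\in(0,1]$, the minimax regret is $(V+o(1))uT^{\frac1{1+\epsilon}}$, where $V$ is the value of a Poisson bandit. The constant is the same under a central moment bound, and a translation invariant policy attains it (Theorem~\ref{thm:limit}). Thus the invariance sought in~\cite{wei} costs nothing, even in the leading constant.
\item There is an absolute constant $A$ such that, for $\epsilon\le K^{-A}$, $V$ equals
\begin{equation}\label{eq:W}
W:=\max_{\lambda>0}\ \frac2K\,\lambda^{-\frac1{1+\epsilon}}\sum_{j=1}^{K-1}(K-j)\,\prob(N_\lambda\ge j),
\end{equation}
where $N_\lambda$ is Poisson with mean $\lambda$. This is an identity at each such $\epsilon$, not an expansion as $\epsilon\to0$. We give a least favorable prior and an optimal strategy (Theorems~\ref{thm:lower} and~\ref{thm:exact}).
\item The bound $V\ge W$ always holds, and it is strict when $K>1+17^{(1+\epsilon)/\epsilon}$ (Theorem~\ref{thm:strict}). Hence the range of $\epsilon$ in the previous result must shrink with $K$.
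\end{itemize}
The lower bound builds on the pair of laws with rare rewards of opposite signs used for mean estimation in~\cite{devroye}. We also use median-of-means estimation as in~\cite{bubeck} and successive elimination~\cite{evendar}. Poisson bandits are classical in Bayesian models of experimentation~\cite{keller}, and they recently appeared as process-level limits of Bernoulli bandits~\cite{poisson}. What is new here is their minimax equivalence with heavy-tailed bandits and the solution of the resulting game.

Section~\ref{sec:background} sets up the two bandit problems. Section~\ref{sec:policy} describes the policy, and Section~\ref{sec:analysis} contains the theorems and proofs. Section~\ref{sec:numerical} evaluates the constant, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background \& Problem Description}\label{sec:background}

\subsection{Stochastic MAB Problem}
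Each arm $k\in\{1,\dots,K\}$ returns i.i.d.\ rewards with mean $\mu_k$, independently of the other arms. Its gap is $\Delta_k=\max_j\mu_j-\mu_k$. A possibly randomized policy that pulls $\varphi_1,\dots,\varphi_T$ has regret $R_T=\expt\sum_{t=1}^T\Delta_{\varphi_t}$. For a class $\mathcal F$ of instances, $R^*_T(\mathcal F)$ is the infimum over policies of $\sup_{\mathcal F}R_T$. A policy is \emph{translation invariant} if adding one constant to all rewards leaves its actions unchanged.

\subsection{Problem Description: The Heavy-tailed Minimax Constant}
Fix $\epsilon\in(0,1]$. Throughout, $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$, so $1/p+1/q=1$.

\begin{assumption}\label{ass1}
For each arm $k$ there is a center $\theta_k\in\real$ such that its reward satisfies $\expt|X-\theta_k|^p\le u^p$.
\end{assumption}
\begin{assumption}
The policy may depend on $T$, $K$, $u$ and $\epsilon$, but not on the centers.
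\end{assumption}

Let $\Fall$ contain the instances that satisfy Assumption~\ref{ass1} and have all gaps at most $2u$. Let $\Fraw$ and $\Fcen$ be the subclasses in which one can take $\theta_k=0$ and $\theta_k=\mu_k$, respectively. The gap condition is automatic in $\Fraw$, which is the class of~\cite{wei}. By~\cite{bubeck,wei}, for large $T$ and a finite constant $C_\epsilon$,
\begin{equation}\label{eq:known}
0.01\,uK^{1/q}T^{1/p}\le R_T^*(\Fraw)\le C_\epsilon\,uK^{1/q}T^{1/p}+2uK.
\end{equation}
We seek the limit of $R_T^*/(uT^{1/p})$. By scaling, we take $u=1$ in all constructions and proofs.

\subsection{The Poisson Bandit}
Arm $k$ has a known drift $b_k\in\real$ and an unknown finite measure $\nu_k$ on $\real\setminus\{0\}$ with
\[
\int|x|^p\,\nu_k(dx)\le1 .
\]
The total mass of $\nu_k$ may be arbitrarily large. The arms carry independent compound Poisson processes with jump measures $\nu_k$.

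At each time $t\in[0,1]$, a \emph{strategy} picks a probability vector $\pi(t)$, called the allocation. It may depend measurably on $b$, on private randomness and on the jumps seen before $t$. By time $t$, the strategy has seen the first $\int_0^t\pi_k$ time units of process $k$. Equivalently, jumps of arm $k$ arrive with intensity $\pi_k(t)\nu_k(dx)$. We reserve the word \emph{policy} for discrete time.

Arm $k$ has mean $m_k=b_k+\int x\,d\nu_k$ and gap $m^*-m_k$, where $m^*=\max_km_k$. The regret of a strategy and the value of the game are
\[
\rho=\expt\int_0^1\big(m^*-\pi(t)\cdot m\big)\,dt,\qquad V=\inf_{\text{strategies}}\ \sup_{b,\nu}\ \rho .
\]

It is convenient to rewrite~\eqref{eq:W}. Since $\int_0^1\prob(N_{\lambda t}=j)\,dt=\prob(N_\lambda>j)/\lambda$,
\[
W=\max_{\ell>0}2\ell^{1/q}G(\ell),\qquad G(\ell):=\frac1K\int_0^1\expt(K-1-N_{\ell t})_+\,dt .
\]
We have $G(0)=1-1/K$ and $G'(\ell)=-\frac1K\int_0^1t\,\prob(N_{\ell t}\le K-2)\,dt$. These formulas give
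\begin{equation}\label{eq:G}
\frac{e^{-\ell}}{2K}\le-G'(\ell)\le\frac1{2K},\qquad G(\ell)\le\frac K{2\ell}.
\end{equation}
In particular, the maximum is attained. From now on, $\lambda$ is a maximizer, $h=\lambda^{1/q}$ and $\alpha=h/(q\lambda)$. By definition and by the first-order condition,
\begin{equation}\label{eq:foc}
W=2hG(\lambda),\qquad hG'(\lambda)=-\alpha G(\lambda).
\end{equation}

\section{An Asymptotically Minimax Policy}\label{sec:policy}

We first turn any strategy into a translation invariant policy. We then describe the strategy that is optimal for small $\epsilon$.

\subsection{From a Strategy to a Policy}\label{sec:clock}
Fix $\zeta\in(0,1)$, and set $T'=(1+\zeta)T$ and $\sigma=((1+\zeta)T')^{1/p}$. The policy first computes an estimated center $\hat\theta_k$ for each arm, as in Lemma~\ref{lem:center} below. It gives the strategy the drifts $b_k=T'(\hat\theta_k-\hat\theta_1)/\sigma$.

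It then simulates a Poisson clock of rate $T'$ on $[0,1]$. At a tick at time $t$, it draws $k$ from $\pi(t)$ and pulls arm $k$. If the reward is $X\neq\hat\theta_k$, it reports the jump $(X-\hat\theta_k)/\sigma$ to the strategy. The simulation stops when $T$ pulls have been made. If the clock ends first, the remaining pulls go to arm~$1$.

\subsection{Screening}\label{sec:screen}
Screening removes arms with very large gaps during a short interval $[0,t_0]$, where $t_0<1$. Let
\[
S_k(t,y)=b_k+\frac Kt\times\big(\text{sum of the jumps with $|x|\le y$ in the first $t/K$ units of process $k$}\big),
\]
and let $Z_k(t)=S_k(t,\sqrt t)$. These variables are defined whether or not they are observed.

All arms are active at first, and the allocation is uniform on the active arms. At each time $t\in\mathcal T:=\{2^{-j}t_0:j\ge0\}$, we remove every active arm $k$ with
\[
Z_k(t)<\max_{j\text{ active}}Z_j(t)-4t^{-3/4}.
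\]
An active arm has been observed for at least $t/K$ units, so the rule uses only available data. Also $Z_k(t)=b_k$ for all small $t$, so only finitely many checks can remove an arm.

Given a threshold $\eta\in(0,1)$, we split $m_k=d_k+h_k$ into a \emph{visible drift} and a \emph{hidden mean}, and we record the moment spent on small jumps:
\[
d_k=b_k+\int_{|x|\le\eta}x\,d\nu_k,\qquad h_k=\int_{|x|>\eta}x\,d\nu_k,\qquad\beta_k=\int_{|x|\le1}|x|^p\,d\nu_k .
\]
The estimator $\hat d_k=S_k(t_0,\eta)$ is available for every surviving arm, and
\begin{equation}\label{eq:dhat}
\expt\hat d_k=d_k,\qquad\operatorname{Var}\hat d_k\le K\eta^{1-\epsilon}\beta_k/t_0,\qquad|h_k|\le\eta^{-\epsilon}.
\end{equation}

\subsection{The Alarm Strategy}\label{sec:alarm}
Set $t_0=\epsilon^4$, $\eta=\epsilon^8$ and $L=\epsilon^{-1/2}$. A jump $x$ with $|x|>\eta$ raises an \emph{alarm}, of the same sign as $x$, with probability $\min(1,|x|/L)$. This probability is proportional to the size of the jump saturated at $L$. The strategy has two more parameters, $s\in[0,1]$ and $\gamma>0$, which are fixed in Lemma~\ref{lem:tune} and in~\eqref{eq:gamma}.
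\begin{enumerate}
\item Run the screening on $[0,t_0]$.
\item At time $t_0$, let $\bar\pi$ be the Euclidean projection of $(1/K+\gamma\hat d_k)_k$ onto the probability vectors supported on the active arms. Only the active coordinates affect this projection. Remove the arms with $\bar\pi_k=0$. Draw an arm $J$ from $\bar\pi$, and use the allocation $(1-s)\bar\pi+se_J$ from then on, where $e_J$ is the $J$th unit vector.
\item The first alarm, whenever it occurs, cancels what is left of steps 1 and 2. From then on, the allocation is uniform on the active arms. Every positive alarm makes its arm the only active arm. Every negative alarm removes its arm, unless that arm is the only active one.
\end{enumerate}

The gain $\gamma$ offsets what an adversary could gain by changing the visible drifts. The parameter $s$ makes positive alarms of the best arm exactly as valuable as negative alarms of the other arms.

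\section{Analysis of the Minimax Regret}\label{sec:analysis}

The symbols $c$ and $C$ denote positive numbers that depend only on $K$ and may change from line to line. Both $C$ and $1/c$ are always bounded by an absolute power of $K$. The notation $O(x)$ means a quantity of absolute value at most $Cx$, and $|\cdot|$ is the Euclidean norm.

\subsection{Properties of Centering and Screening}

\begin{lemma}[Centering]\label{lem:center}
Suppose $\expt|X-\theta|^p\le1$ for some $\theta$. Let $\zeta\in(0,1)$ and $T\ge2$. There is a translation equivariant estimator $\hat\theta$, based on at most $C_\zeta\ln T$ samples, such that with probability at least $1-1/T$ a fresh sample satisfies $\expt\big[|X-\hat\theta|^p\mid\hat\theta\,\big]\le1+\zeta$. The number $C_\zeta$ depends only on $\zeta$.
\end{lemma}
\begin{proof}
We have $\prob(|X-\theta|>4)\le1/4$. By Hoeffding's inequality, the median $\theta_0$ of $O(\ln T)$ samples is within $4$ of $\theta$ with probability at least $1-1/(2T)$. Condition on such a value of $\theta_0$.

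On $[\theta_0-4,\theta_0+4]$, the derivative of $y\mapsto|X-y|^p$ is bounded by $2(|X-\theta|+8)^\epsilon$. This bound has $L^2$ norm at most $18$, because $2\epsilon\le p$. Hence $y\mapsto\expt|X-y|^p$ is $18$-Lipschitz on the interval, and $|X-y|^p-|X-\theta_0|^p$ has $L^2$ norm at most $72$.

Apply median-of-means to the latter variable at each point $y$ of $\theta_0+(\zeta/20)\mathbb Z$ in the interval. With $C_\zeta\ln T$ new samples, all errors are at most $\zeta/20$ with probability at least $1-1/(2T)$. Let $\hat\theta$ be the grid point with the smallest estimate. Its moment is at most $1+18\zeta/20+2\zeta/20$.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
There is a random variable $Y\ge0$, determined by the first $t_0/K$ units of the processes, with $\expt Y\le Ct_0$ and the following properties.
\begin{enumerate}
\item[(i)] Every arm active at time $t\le t_0$ has gap at most $14t^{-3/4}+Y$.
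\item[(ii)] Some surviving arm has gap at most $Y$, and $|Z_k(t_0)-m_k|\le2t_0^{-3/4}+Y$ for all $k$.
\end{enumerate}
Moreover, if all gaps are at most $t_0^{-3/4}$, then the probability of any removal is at most $C\sqrt{t_0}\sum_k\beta_k$.
\end{lemma}
\begin{proof}
Write $r=t^{-3/4}$ and $\Gamma_t=\max_k|Z_k(t)-m_k|$. Set $Y_t=(2\Gamma_t-4r)_+$ and $Y=\sum_{t\in\mathcal T}Y_t$.

The active arm with the largest $Z_k(t)$ survives the check at $t$. So that check lowers the best active mean by at most $Y_t$. Each survivor is within $4r+2\Gamma_t\le8r+Y_t$ of the best mean active before the check. Summing over checks gives (ii). It also gives (i), because an arm active at time $t$ has survived a check in $[t/2,t]$ and $8\cdot2^{3/4}<14$.

The bias of $Z_k(t)$ is at most $t^{-\epsilon/2}\le r$. The variable $H=\sqrt t\,(Z_k(t)-\expt Z_k(t))/K$ is a centered compound Poisson variable with jumps bounded by $1$ and variance at most $1$. Since $e^x-1-x\le x^2$ on $[-1,1]$, we get $\expt e^{\pm H}\le e$. Therefore
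\[
\expt Y_t\le2\sum_k\expt\big(|Z_k(t)-\expt Z_k(t)|-r\big)_+\le\frac{4eK^2}{\sqrt t}\exp\Big(-\frac{t^{-1/4}}K\Big)\le Ct .
\]
Summing over $\mathcal T$ gives $\expt Y\le Ct_0$.

If all gaps are at most $t_0^{-3/4}\le r$, a removal at $t$ requires $|Z_k(t)-\expt Z_k(t)|>r/2$ for some $k$. As $\operatorname{Var}Z_k(t)\le K\beta_k/t$, this has probability at most $4K\sqrt t\sum_k\beta_k$. Summing over $\mathcal T$ proves the last claim.
\end{proof}

\subsection{The Limit of the Minimax Regret}

\begin{theorem}\label{thm:limit}
Let $K\ge2$ and $\epsilon\in(0,1]$. For each $\mathcal F\in\{\Fraw,\Fcen,\Fall\}$,
\[
\lim_{T\to\infty}\frac{R^*_T(\mathcal F)}{uT^{1/(1+\epsilon)}}=V .
\]
Moreover, for all large $T$ there is a translation invariant policy such that, uniformly over all instances satisfying Assumption~\ref{ass1},
\begin{equation}\label{eq:upper}
R_T\le(V+o(1))\,uT^{1/(1+\epsilon)}+(\ln T)^2\sum_k\Delta_k .
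\end{equation}
\end{theorem}

\begin{remark}
Both halves of the proof are explicit reductions. Composing them turns any family of policies for $\Fraw$, including Robust MOSS, into translation invariant policies for $\Fall$ with no larger leading constant.
\end{remark}

\begin{proof}
\textbf{Step 1:} We show that $V\le\liminf_TR_T^*(\Fraw\cap\Fcen)/T^{1/p}$. By~\eqref{eq:known}, this also shows that $V$ is finite.

Fix $t_0,\zeta\in(0,1)$. Take a policy whose worst-case regret on $\Fraw\cap\Fcen$ at horizon $T$ is $\bar R_T$. If $\epsilon<1$, let $E=\max_k|\hat d_k-d_k|$ and use~\eqref{eq:dhat} to choose $\eta$ so that $\expt E\le t_0$ on every instance. If $\epsilon=1$, set $E=0$.

Consider the following strategy. It runs the screening, picks a surviving arm $k_0$, and replaces each removed arm by a copy of $k_0$. It then runs the policy on consecutive slots of length $1/T$. A pull of arm $k$ devotes a slot to that arm and returns the reward $T^{1/p}\xi/(1+\zeta)$, where
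\[
\xi=\begin{cases}
(\hat d_k-\hat d_{k_0})/T+(\text{first jump in the slot with }|x|>\eta,\text{ or }0),&\epsilon<1,\\[2pt]
(b_k-Z_{k_0}(t_0))/T+(\text{sum of the jumps in the slot}),&\epsilon=1 .
\end{cases}
\]
We charge the strategy for all $T$ slots, although time ends earlier. Given $Y$, $E$ and the history at $t_0$, these rewards are independent, and their law depends only on the arm.

Work on the event $\Omega=\{Y\le1,E\le1\}$. Below, $M$ is a bound that depends on $t_0$ and $\eta$ but not on $T$ or the instance.

Let $\epsilon<1$. Lemma~\ref{lem:screen}(i) and~\eqref{eq:dhat} give $|\hat d_k-\hat d_{k_0}|\le M$. Since $\nu_k\{|x|>\eta\}\le\eta^{-p}$, the law of the jump term on $\{|x|>\eta\}$ is $\nu_k/T$ times a factor in $[1-\eta^{-p}/T,1]$. Thus the jump term has $p$th moment at most $1/T$, and its mean is within $M/T^2$ of $h_k/T$.

Let $\epsilon=1$. Then $\operatorname{Var}\xi\le1/T$, and $T\expt\xi=m_k-Z_{k_0}(t_0)$ is bounded by $M$, by Lemma~\ref{lem:screen}.

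In both cases, the raw and central $L^p$ norms of $T^{1/p}\xi$ are at most $1+MT^{-1/q}$. So the simulated instance lies in $\Fraw\cap\Fcen$ for large $T$. Also, up to a shift common to all arms, $T\expt\xi$ is within $E+M/T$ of $m_k$. By Lemma~\ref{lem:screen}(ii), the conditional regret after $t_0$ is at most
\[
Y+2(E+M/T)+(1+\zeta)\bar R_T/T^{1/p}.
\]

By Lemma~\ref{lem:screen}(i), the interval $[0,t_0]$ contributes at most $Ct_0^{1/4}$ to the regret. The event $\Omega^c$ has probability at most $Ct_0$, so it contributes at most $14t_0^{-3/4}\prob(\Omega^c)+\expt Y\le Ct_0^{1/4}$. Hence
\[
V\le(1+\zeta)\bar R_T/T^{1/p}+Ct_0^{1/4}+2M/T .
\]
Take the infimum over policies and the lower limit in $T$, and then let $t_0,\zeta\to0$.

\textbf{Step 2:} Apply Section~\ref{sec:clock} to a strategy with worst-case regret at most $V+\zeta$. A common shift of the rewards changes neither $b$ nor the reported jumps, so the policy is translation invariant.

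Given the centers, the reported jumps form a Poisson bandit. Its measure $\nu_k$ is $T'$ times the law of $(X-\hat\theta_k)/\sigma$, restricted to $\real\setminus\{0\}$. If Lemma~\ref{lem:center} succeeds for every arm, then $\int|x|^pd\nu_k\le1$ for all $k$.

The gaps of this Poisson bandit are $T'\Delta_k/\sigma$, and the expected number of ticks assigned to arm $k$ is $T'\expt\int_0^1\pi_k$. So the simulated pulls cost at most
\[
\sigma(V+\zeta)\le(1+\zeta)^2(V+\zeta)T^{1/p}.
\]
Centering costs at most $C_\zeta\ln T\sum_k\Delta_k$. For large $T$, the probability that centering fails or that the clock has fewer than $T$ ticks is at most $(K+1)/T$. These events cost at most $(K+1)\max_k\Delta_k$. Letting $\zeta\to0$ slowly with $T$ proves~\eqref{eq:upper}.

\textbf{Step 3:} The last term of~\eqref{eq:upper} is $o(T^{1/p})$ on $\Fall$. Each of the three classes contains $\Fraw\cap\Fcen$ and is contained in $\Fall$, so Steps 1 and 2 give the limit.
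\end{proof}

\subsection{An Explicit Lower Bound}

\begin{theorem}\label{thm:lower}
For all $K\ge2$ and $\epsilon\in(0,1]$, we have $V\ge W$.
\end{theorem}
\begin{proof}
Let $b=0$ and $B=\lambda^{-1/p}$. Under the \emph{spike prior}, a uniformly chosen good arm has jumps of size $B$ at rate $\lambda$, and every other arm has jumps of size $-B$ at rate $\lambda$. The moment constraints hold with equality, and each bad arm has gap $2\lambda B=2h$.

Whatever the allocation, the jump times form a Poisson process of rate $\lambda$ that is independent of the good arm. Each jump falls on an arm drawn from the current allocation and reveals only whether that arm is good.

Suppose $n$ jumps occur before time $t$, and draw one more arm from $\pi(t)$. Fix the jump times and all randomization. Along the history in which every answer is negative, these $n+1$ draws name a fixed set of at most $n+1$ arms. The last draw can be good only if the good arm belongs to this set. So it is bad with probability at least $(K-1-n)_+/K$. Averaging over $n$ and integrating over $t$ shows that the Bayes regret is at least $2hG(\lambda)=W$.
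\end{proof}

\begin{remark}\label{rem:equality}
The argument applies at any common rate $\ell$. It gives equality for a strategy that never returns to an arm found bad and stays with an arm found good. Such a strategy spends expected time exactly $G(\ell)$ on bad arms.
\end{remark}

\subsection{Properties of the Alarm Strategy}
In this subsection and the next, $\epsilon\le K^{-A}$ for a sufficiently large absolute constant $A$. By our convention on constants, any term $C\epsilon^{1/4}$ is then smaller than any term $c$. The parameters $t_0,\eta,L$ are those of Section~\ref{sec:alarm}, so $\eta^{-\epsilon}=1+O(\sqrt\epsilon)$.

\begin{lemma}[Size of the optimal rate]\label{lem:lambda}
We have $c\epsilon\le\lambda\le C\epsilon$. Consequently $h=1+O(\sqrt\epsilon)$, $c\le\alpha\le C$ and $W=2(1-1/K)+O(\sqrt\epsilon)$.
\end{lemma}
\begin{proof}
We use~\eqref{eq:G}. At $\ell=\epsilon$, the function $\ell^{1/q}G(\ell)$ equals $G(0)+O(\sqrt\epsilon)$. On $[1,4K]$ it is at most $(4K)^\epsilon\big(G(0)-1/(2eK)\big)$, and beyond $4K$ it is at most $(4K)^\epsilon/8$. Hence $\lambda<1$. Then~\eqref{eq:foc} gives $q\lambda=G(\lambda)/|G'(\lambda)|\in[c,C]$.
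\end{proof}

Let $f^\pm(x)=\min(1,|x|/L)\ind\{\pm x>\eta\}$. The rates of positive and negative alarms of arm $k$ are $a_k^\pm=\int f^\pm d\nu_k$. They satisfy
\begin{equation}\label{eq:rates}
a_k^++a_k^-\le\eta^{-\epsilon}/L\le2\sqrt\epsilon .
\end{equation}
The next lemma bounds the hidden mean in terms of these rates. It is tight for the arms of the spike prior, and it penalizes departures from them.

\begin{lemma}[Hidden mean]\label{lem:hidden}
For every arm $k$ and either choice of sign,
\[
\pm h_k\le h+\alpha(a_k^\pm-\lambda)-cL(a_k^\pm-\lambda)^2-La_k^\mp-\epsilon\beta_k .
\]
\end{lemma}
\begin{proof}
By reflection, it suffices to treat the upper sign. For $\ell\in[\lambda/2,2\lambda]$, let $\alpha_\ell=\ell^{-1/p}/q$ and $\kappa_\ell=\ell^{1/q}/p$. Then $a\mapsto\alpha_\ell a+\kappa_\ell$ is the tangent to $a^{1/q}$ at $\ell$. We claim that, for all $x$,
\begin{equation}\label{eq:pointwise}
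x\ind\{|x|>\eta\}\le\alpha_\ell f^+(x)-Lf^-(x)+\kappa_\ell|x|^p-\epsilon|x|^p\ind\{|x|\le1\}.
\end{equation}
For $x\le\eta$, this follows from $\kappa_\ell\ge\epsilon$ and $Lf^-(x)\le|x|\ind\{x<-\eta\}$. For $x>L$, it is Young's inequality $x\le\alpha_\ell+\kappa_\ell x^p$. For $\eta<x\le L$, divide by $x$. It then suffices that
\[
1-\kappa_\ell\eta^\epsilon+\epsilon\le\alpha_\ell/L .
\]
By Lemma~\ref{lem:lambda}, the left side is at most $C\epsilon\ln(1/\epsilon)$ and the right side is at least $c\sqrt\epsilon$. This proves the claim.

Integrate~\eqref{eq:pointwise} against $\nu_k$ and minimize over $\ell$. We obtain $h_k\le\phi(a_k^+)-La_k^--\epsilon\beta_k$, where $\phi(a)=\min_\ell(\alpha_\ell a+\kappa_\ell)$. The function $\phi$ is concave. On $[\lambda/2,2\lambda]$ it equals $a^{1/q}$ and has second derivative at most $-c/\lambda$. Hence
\[
\phi(\lambda+y)\le h+\alpha y-c\min(y^2/\lambda,|y|).
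\]
For $y=a_k^+-\lambda$, both $\lambda$ and $|y|$ are at most $2/L$, by Lemma~\ref{lem:lambda} and~\eqref{eq:rates}. So the minimum is at least $Ly^2/2$.
\end{proof}

Let $v\in\real^K$ satisfy $\sum_kv_k=0$ and $|v|\le1/(2K)$. The \emph{ideal strategy} is the alarm strategy with no removals by screening and with $\bar\pi_k=1/K+v_k$. Its behavior depends on the instance only through the alarm rates $a=(a_k^\pm)$. Let $\tau_k(v,a)$ be its expected time on arm $k$, and let $U=\sum_{k\ge2}\tau_k$. With arm $1$ in the role of the best arm, set
\[
y_1=a_1^+-\lambda,\quad z_1=a_1^-,\qquad y_k=a_k^--\lambda,\quad z_k=a_k^+\quad(k\ge2),
\]
and let $\bar y=y_1+\frac1{K-1}\sum_{k\ge2}y_k$. Thus $z$ collects the rates of misleading alarms. We abbreviate $G(\lambda)$ to $G$.

\begin{lemma}[Choice of $s$]\label{lem:tune}
There are $s\in[0,1]$ and $D=1+O(\epsilon)$, depending only on $K$ and $\epsilon$, such that for all $v$ as above and all $a$ satisfying~\eqref{eq:rates},
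\begin{align}
\tau_k(v,a)&=\frac G{K-1}+v_k+O\big(|y|+|z|+\epsilon|v|\big),\qquad k\ge2,\label{eq:tau}\\
U(v,a)&=G-Dv_1-\frac{\alpha G}{2h}\,\bar y+O\big(|z|+|y|^2+|y||v|+\epsilon|v|^2\big).\label{eq:U}
\end{align}
\end{lemma}
\begin{proof}
Given $J$, the ideal strategy is a finite Markov chain. Its generator is constant on each of $[0,t_0]$ and $(t_0,1]$, and is affine in $v$ and linear in $a$. In the maximum row sum norm, the derivatives of the generator are at most $C$ and the transition matrices have norm $1$. The law of $J$ is affine in $v$. By Duhamel's formula, all derivatives of $\tau_k$ in $(v,a)$ up to order three are therefore at most $C$ and are continuous in $s$. With no alarms,
\begin{equation}\label{eq:noalarm}
\tau_k(v,0)=1/K+(1-t_0)v_k .
\end{equation}

Let $a(\ell)$ have $a_1^+=a_2^-=\dots=a_K^-=\ell$ and all other entries zero. Let $a^*=a(\lambda)$, which corresponds to $y=z=0$. The strategy is symmetric in the arms, so Remark~\ref{rem:equality} gives
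\begin{equation}\label{eq:diag}
U(0,a(\ell))=G(\ell)\quad\text{for all }\ell\text{ and }s.
\end{equation}
In particular, $\tau_k(0,a^*)=G/(K-1)$ for $k\ge2$. Since $|a^*|=O(\epsilon)$, this and~\eqref{eq:noalarm} prove~\eqref{eq:tau}.

We choose $s$ so that
\begin{equation}\label{eq:balance}
\frac{\partial U}{\partial a_1^+}(0,a^*)=\frac{G'(\lambda)}2 .
\end{equation}
If $K=2$, take $s=0$. Then $U(0,a)$ is symmetric in $a_1^+$ and $a_2^-$, and~\eqref{eq:balance} follows from~\eqref{eq:diag}.

Let $K\ge3$, and let $\pi(t)$ be the allocation for $v=0$ when no alarm occurs. A positive alarm of arm $1$ at time $t$ saves all later time on the other arms. So
\[
\frac{\partial U}{\partial a_1^+}(0,0)=-\expt\int_0^1\pi_1(t)\int_t^1\big(1-\pi_1(t')\big)\,dt'\,dt=-\frac{(1-1/K)(1-s^2)}{2K}+O(t_0).
\]
Moving from $a=0$ to $a^*$ changes this by $O(\epsilon)$. Also $G'(\lambda)/2=-1/(4K)+O(\epsilon)$. The factor $(1-1/K)(1-s^2)$ is at least $2/3$ at $s=0$ and vanishes at $s=1$. The intermediate value theorem gives~\eqref{eq:balance}.

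By~\eqref{eq:diag}, \eqref{eq:balance} and symmetry, $\partial U/\partial a_k^-=G'(\lambda)/(2(K-1))$ at $(0,a^*)$ for $k\ge2$. With~\eqref{eq:foc}, this gives the term in $\bar y$.

The term linear in $v$ is symmetric in $v_2,\dots,v_K$, so it has the form $-Dv_1$. By~\eqref{eq:noalarm}, $D=1+O(\epsilon)$ and the Hessian of $U(\cdot,a^*)$ is $O(\epsilon)$. Taylor's formula now proves~\eqref{eq:U}.
\end{proof}

We complete the definition of the alarm strategy by setting
\begin{equation}\label{eq:gamma}
\gamma=\frac{KG}{2hD(K-1)}=\frac12+O(\sqrt\epsilon).
\end{equation}

\subsection{The Minimax Constant in Closed Form}

\begin{theorem}\label{thm:exact}
There is an absolute constant $A$ such that, for all $K\ge2$ and $0<\epsilon\le K^{-A}$, the alarm strategy has regret at most $W$ on every Poisson bandit. Hence $V=W$, and for each $\mathcal F\in\{\Fraw,\Fcen,\Fall\}$,
\[
\lim_{T\to\infty}\frac{R_T^*(\mathcal F)}{uT^{1/(1+\epsilon)}}=\max_{\ell>0}\ \frac2K\,\ell^{-\frac1{1+\epsilon}}\sum_{j=1}^{K-1}(K-j)\,\prob(N_\ell\ge j).
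\]
\end{theorem}

\begin{remark}
In this range the spike prior is least favorable. In discrete time, it corresponds to arms that pay zero except with probability $\lambda/T$. The rare payment is $u(T/\lambda)^{1/p}$ at one arm and its negative at all the others.
\end{remark}

\begin{proof}
By symmetry, let arm $1$ be optimal. Let $w$ and $\hat w$ be the vectors $d$ and $\hat d$ with their coordinate averages subtracted, and set $\delta=1/(4K)$. Steps 1 and 2 treat the case $|w|\le\delta$. Step 3 treats the case $|w|>\delta$.

\textbf{Step 1:} Let $|w|\le\delta$. We bound the regret of the ideal strategy with $v=\gamma w$, namely
\[
\rho_0=\sum_{k\ge2}(m_1-m_k)\,\tau_k(\gamma w,a).
\]
Put $P_k=cLy_k^2+Lz_k+\epsilon\beta_k$. Lemma~\ref{lem:hidden} gives, for $k\ge2$,
\[
m_1-m_k\le2h+(w_1-w_k)+\alpha(y_1+y_k)-(P_1+P_k).
\]
Multiply by $\tau_k$ and sum over $k\ge2$. By Lemma~\ref{lem:tune} and $\sum_kw_k=0$, the first three terms give
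\begin{align*}
2hU&=W-2hD\gamma w_1-\alpha G\bar y+O(Q),\\
\sum_{k\ge2}(w_1-w_k)\tau_k&=\frac{KG}{K-1}\,w_1-\gamma|w|^2+O(Q),\\
\alpha\sum_{k\ge2}(y_1+y_k)\tau_k&=\alpha G\bar y+O(Q),
\end{align*}
where $Q=|z|+|y|^2+|y||w|+\epsilon|w|^2$. The terms in $\bar y$ cancel, and the terms in $w_1$ cancel by~\eqref{eq:gamma}.

By~\eqref{eq:noalarm} and~\eqref{eq:rates}, $\tau_k\ge1/(2K)$. Also $CQ\le\gamma|w|^2+C'(|z|+|y|^2)$ for another constant $C'$. Therefore
\begin{equation}\label{eq:ideal}
\rho_0\le W+C\big(|z|+|y|^2\big)-\frac1{2K}\sum_kP_k\le W-\frac\epsilon{2K}\sum_k\beta_k,
\end{equation}
where the last step uses that $L=\epsilon^{-1/2}$ is large.

\textbf{Step 2:} Still assuming $|w|\le\delta$, we show that the slack in~\eqref{eq:ideal} pays for screening and estimation. All gaps are at most $2\delta+2\eta^{-\epsilon}\le3$. By Lemma~\ref{lem:screen}, switching off the removals by screening changes the regret by at most $C\epsilon^2\sum_k\beta_k$.

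With these removals switched off, the strategy depends only on $\hat d$, the alarms and the draw of $J$. The estimate $\hat d$ uses jumps with $|x|\le\eta$, whereas alarms use jumps with $|x|>\eta$. These two point processes are independent. So the conditional regret given $\hat d$ is a function $\Phi(\hat d)\in[0,3]$, and
\[
\Phi(\hat d)=\sum_{k\ge2}(m_1-m_k)\,\tau_k(\gamma\hat w,a)\qquad\text{whenever }|\hat d-d|\le\delta .
\]
On this ball the first two derivatives of $\Phi$ are at most $C$, and outside it $\Phi$ is bounded. Hence, for every value of $\hat d$,
\[
\Phi(\hat d)\le\rho_0+\nabla\Phi(d)\cdot(\hat d-d)+C|\hat d-d|^2 .
\]
By~\eqref{eq:dhat}, the linear term has mean zero and the quadratic term has mean at most $C\epsilon^4\sum_k\beta_k$. With~\eqref{eq:ideal}, we get
\[
\rho\le W-\Big(\frac\epsilon{2K}-C\epsilon^2\Big)\sum_k\beta_k\le W .
\]

\textbf{Step 3:} Let $|w|>\delta$, and set $E=\max_k|\hat d_k-d_k|$. By~\eqref{eq:dhat}, $\expt E=O(\epsilon^2)$. Define the survivors and $\bar\pi$ on every sample path by running the screening without alarms. Let $i$ be the best survivor, so $m^*-m_i\le Y$.

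We first dispose of the initial interval and the alarms. By Lemma~\ref{lem:screen}(i), the regret during screening is $O(\epsilon)$. By~\eqref{eq:rates}, the time of the first alarm has density at most $2\sqrt\epsilon$. So the regret that follows a first alarm in $[0,t_0]$ is at most
\[
\int_0^{t_0}2\sqrt\epsilon\cdot14t^{-3/4}\,dt+\expt Y=O(\epsilon).
\]
If $\bar\pi_k>0$, the optimality conditions of the projection give $\hat d_i-\hat d_k\le1/\gamma$. Hence arm $k$ has gap at most $C+Y+2E$. So the regret that follows a first alarm in $(t_0,1]$ is $O(\sqrt\epsilon)$.

From $t_0$ until the first alarm, the allocation is $(1-s)\bar\pi+se_J$, whose conditional mean is $\bar\pi$. Therefore
\[
\rho\le\expt(m^*-\bar\pi\cdot m)+O(\sqrt\epsilon).
\]
Since $|h_k|\le\eta^{-\epsilon}$,
\[
m^*-\bar\pi\cdot m\le Y+2E+(\hat d_i-\bar\pi\cdot\hat d)+2\eta^{-\epsilon}(1-\bar\pi_i).
\]
Put $\bar v_k=\bar\pi_k-1/K$. The variational inequality of the projection, tested at $e_i$, gives
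\[
\gamma(\hat d_i-\bar\pi\cdot\hat d)\le\bar v\cdot(e_i-\bar\pi)=\bar\pi_i-1/K-|\bar v|^2 .
\]
Now use $1/\gamma=2+O(\sqrt\epsilon)$ and $\eta^{-\epsilon}=1+O(\sqrt\epsilon)$. The terms in $\bar\pi_i$ cancel up to $O(\sqrt\epsilon)$, and
\[
\rho\le2(1-1/K)-2\,\expt|\bar v|^2+O(\sqrt\epsilon).
\]
If some $\bar\pi_k$ vanishes, then $|\bar v|\ge1/K$. Otherwise $\bar v=\gamma\hat w$, and $|\hat w|\ge\delta-\sqrt KE$. Thus $\expt|\bar v|^2\ge c$. By Lemma~\ref{lem:lambda}, $\rho\le W-c+O(\sqrt\epsilon)\le W$.

We have shown that $V\le W$. Theorems~\ref{thm:lower} and~\ref{thm:limit} give the remaining claims.
\end{proof}

\subsection{Failure of the Closed Form with Many Arms}
A strategy that is optimal for the spike prior must commit after a positive first jump. With many arms, that commitment can hide a much better arm.

\begin{theorem}\label{thm:strict}
For every $\epsilon\in(0,1]$ and $K>1+17^q$, we have $V>W$.
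\end{theorem}
\begin{proof}
First, $\lambda\ge1$. Otherwise~\eqref{eq:G} and~\eqref{eq:foc} would give $q>q\lambda=G(\lambda)/|G'(\lambda)|\ge2K-3$, which is false.

Suppose $V=W$, and take a strategy with worst-case regret at most $W+\zeta$. Let $b=0$ and $B=\lambda^{-1/p}$. Define a reference law $\prob_0$ on histories as follows. The first jump occurs at an exponential time $t_1$ of rate $\lambda$, has size $B$, and falls on an arm $I$ drawn from $\pi(t_1)$. Afterwards, arm $I$ has jumps of size $B$ with intensity $\lambda\pi_I(t)$, and the other arms have none. Let $\omega=\int_{t_1}^1(1-\pi_I(t))\,dt$, with $\omega=0$ if $t_1>1$.

Consider the histories of $\prob_0$ with $t_1\le1$. On these, the law under the spike prior has density $e^{-\lambda\omega}/K$ with respect to $\prob_0$. Committing after a positive first jump would therefore lower the Bayes regret by at least $2he^{-\lambda}\expt_0\omega/K$. The Bayes regret cannot fall below $W$, so $\expt_0\omega\le Ke^\lambda\zeta/(2h)$.

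Now let $\Lambda=(K-1)\lambda$. In instance $j$, arm $j$ has jumps of size $\Lambda^{-1/p}$ at rate $\Lambda$, and every other arm has jumps of size $B$ at rate $\lambda$. The other arms have gap
\[
g=h\big((K-1)^{1/q}-1\big)>16h .
\]
On the histories above with $I\ne j$, the law under instance $j$ has density at least $\exp(-\Lambda\int_0^{t_1}\pi_j-\Lambda\omega)$ with respect to $\prob_0$. The regret on such a history is at least $g(1-t_1-\omega)$. By Jensen's inequality,
\[
\frac1K\sum_{j\ne I}\exp\Big(-\Lambda\int_0^{t_1}\pi_j\Big)\ge\frac12e^{-\lambda t_1}.
\]
Averaging over $j$ gives $W+\zeta\ge\frac g2\,\expt_0\big[e^{-\lambda t_1-\Lambda\omega}(1-t_1-\omega)_+\big]$. Let $\zeta\to0$, so that $\expt_0\omega\to0$. Then
\[
W\ge\frac g2\int_0^1\lambda e^{-2\lambda t}(1-t)\,dt\ge\frac g2\Big(\frac12-\frac1{4\lambda}\Big)\ge\frac g8>2h .
\]
This contradicts $W=2hG(\lambda)<2h$.
\end{proof}

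\section{Numerical Illustration}\label{sec:numerical}
For two arms, $\lambda$ is the positive root of $e^\lambda=1+(1+\epsilon)\lambda$, and $W=\lambda^{-1/(1+\epsilon)}(1-e^{-\lambda})$. The table compares $W$ with the lower constant in~\eqref{eq:known}.
\begin{center}
\begin{tabular}{l|cccc}
$\epsilon$&$0.01$&$0.1$&$0.5$&$1$\\\hline
$\lambda$&$0.020$&$0.188$&$0.763$&$1.256$\\
$W$&$0.952$&$0.783$&$0.639$&$0.638$\\
$0.01\cdot2^{1/q}$&$0.010$&$0.011$&$0.013$&$0.014$
\end{tabular}
\end{center}
By Theorems~\ref{thm:limit} and~\ref{thm:lower}, each value of $W$ is a lower bound on the minimax constant. We have not computed the exponent $A$, and the proof would give a large value. Theorem~\ref{thm:exact} therefore does not certify equality at the tabulated values of $\epsilon$.

\section{Conclusions and Future Directions}\label{sec:conclusion}
The normalized minimax regret of heavy-tailed bandits converges to the value of a Poisson bandit, and a translation invariant policy attains the limit. The value equals the explicit constant~\eqref{eq:W} when $\epsilon\le K^{-A}$. It exceeds that constant when $K>1+17^{(1+\epsilon)/\epsilon}$.

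We have not evaluated $V$ outside the first range, nor located the transition between the two ranges. In particular, it remains open whether the two-armed formula is exact for every $\epsilon\in(0,1]$.

\end{document}
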